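\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\collapse}{\ensuremath{\mathrm{coNP}\subseteq\mathrm{NP/poly}}}

\title{Nearly Tight Kernel Exponents for\\ Kidney Exchange with Long Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Kidney Exchange Problem, donor-recipient pairs and altruistic donors are arranged in disjoint cycles of length at most $l_c$ and chains of length at most $l_p$, so as to perform at least $t$ transplants. For fixed $l_p$ and $l_c$, representative sets shrink any instance to $O(t^{\max(l_c,l_p+1)})$ arcs in polynomial time. We ask how the exponent really depends on the chain length. We give a randomized kernel with exponent $l_p/(2\ln 2)+O(\sqrt{l_p})+l_c$, which also allows bounded positive integer weights. For $l_p\ge6$, unless \collapse, the exponent cannot be below $(l_p-5)/\sqrt2$, and with weights $1$ and $2$ it cannot be below $(l_p-4)/(2\ln2)$. Under this assumption, for fixed $l_c$ and large $l_p$, the best exponent of a randomized kernel thus lies between $0.707\,l_p$ and $0.722\,l_p$, and with weights it is asymptotically equal to $l_p/(2\ln 2)$. The same tight bound holds for packing paths of a given length between two vertex sets of an undirected graph, a case left open by Dell and Marx. In contrast, if any fixed fraction of the target may be lost, a randomized algorithm needs to keep only $\tilde O(t^2+t^{l_c})$ arcs, for every fixed $l_p$.
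\end{abstract}

\section{Introduction}

Many patients who need a kidney have a willing donor with whom they are incompatible. Kidney exchange, proposed by Rapaport~\cite{Rap}, lets such pairs help one another. In a \emph{cycle}, the donor of each pair gives to the recipient of the next pair. A \emph{chain} works in the same way, but it is started by an altruistic donor and does not have to close. The operations of a cycle take place simultaneously, so cycles must be very short. Chains can be much longer~\cite{AAGR}.

The pool is described by a directed compatibility graph with a set $B$ of altruistic vertices. The \emph{length} of a path or cycle is its number of arcs. An \emph{exchange} is either a cycle of length at most $l_c$, or a path of length between $1$ and $l_p$ that starts in $B$ (a chain). A \emph{packing} is a set of vertex-disjoint exchanges.

\begin{tcolorbox}[colframe=black,colback=white]
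\textbf{Kidney Exchange Problem (KEP)}\\
\textbf{Input:} A loopless directed graph $G=(V,A)$, a set $B\subseteq V$ of vertices of in-degree zero, length caps $l_p$ and $l_c$, and a target $t$.\\
\textbf{Question:} Is there a packing of total length at least $t$?
\end{tcolorbox}

Exchange programs often give some transplants priority over others. In \emph{$W$-weighted KEP}, every arc has a weight in $\{1,\dots,W\}$ and we ask for a packing of total weight at least $t$. KEP is the case $W=1$. A packing that reaches the target is a \emph{solution}.

\subsection{Related Work}

KEP is NP-hard already for short cycles~\cite{ABS}. Maiti and Dey~\cite{MD} proved that it is fixed-parameter tractable in $t$. H\'ebert-Johnson et al.~\cite{HLSS} gave a randomized $O^*(4^t)$-time algorithm. Tian and Xiao~\cite{TX} obtained deterministic time $O^*(6.855^t)$ by compressing families of partial solutions with representative sets, and they pointed to constant caps as a case that deserves further study.

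We study how far the instance itself can be compressed. If the caps are part of the input, there is no polynomial kernel unless \collapse~\cite{BBDS}. For constant caps, KEP is a packing problem for sets of size at most $d=\max(l_c,l_p+1)$. Sunflowers or representative sets then give a kernel with $O(t^d)$ arcs~\cite{Fel,FLPS}. For general set packing with $d\ge3$, the exponent $d$ is optimal under the same assumption~\cite{DM}.

For paths the picture was unclear. Dell and Marx~\cite{DM} showed that packing paths of length $d$ in an undirected graph has a kernel whose exponent does not depend on $d$. See Koana and Kumabe~\cite{KK} for recent work on undirected patterns. Dell and Marx remarked that they could not extend their kernel to paths that start in a given set $X$, or that run from $X$ to a set $Y$. Chains are the directed form of the first problem. To our knowledge, it was open whether their exponent is bounded by a constant, equals $l_p+1$, or lies in between.

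\subsection{Our Contribution and Method}

We show that it lies in between. For fixed caps and fixed $W$, we prove the following.
\begin{itemize}
\item $W$-weighted KEP has a randomized kernel with exponent $l_p/(2\ln2)+O(\sqrt{l_p})+l_c$ (Theorem~\ref{thm-upper}). The kernel is a subgraph of the input and has the same target.
\item If an $\varepsilon$-fraction of the target may be lost, for any fixed $\varepsilon>0$, the exponent drops to $\max(2,l_c)$, up to logarithmic factors (Theorem~\ref{thm-lossy}).
\item For $l_p\ge 6$, unless \collapse, the exponent is at least $(l_p-5)/\sqrt2$ for KEP and at least $(l_p-4)/(2\ln2)$ for $2$-weighted KEP. This holds even on acyclic graphs and for randomized compressions (Theorem~\ref{thm-lower}).
\end{itemize}
So, for fixed $l_c$, the leading constant $1/(2\ln2)\approx0.7213$ is exact with weights. It is also exact for the $X$--$Y$ problem of Dell and Marx (Corollary~\ref{cor-xy}). Without weights, a gap of about $2\%$ to $1/\sqrt2\approx0.7071$ remains. Theorem~\ref{thm-upper} is an asymptotic statement: with our constants, it beats the exponent $l_p+1$ only when $l_p$ is several hundred.

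A representative set protects one chain against $\Theta(t)$ arbitrary blocked vertices, at the price of a factor $t$ for each vertex of the chain. But blocked vertices are not arbitrary, because they lie on other exchanges of the solution. Our main tool is a representative set for many chains at once, which uses the fact that chains can swap their tails. It pays only a factor $t/m$ per vertex, and it fails for only $O(m)$ of the chains. We apply it with smaller and smaller $m$. Each round confines most of the solution to a small set, so few vertices outside that set can be blocked, and the next round becomes cheaper.

The lower bound mirrors this process. A chain is steered through two trees to one entry of a large table. The wrong branches are blocked by other chains, which are steered in the same way.

Marking essential elements by tensor products, and discarding the others one at a time, is the method of Kratsch and Wahlstr\"om~\cite{KW}. It builds on Lov\'asz~\cite{Lov} and was sharpened for acyclic graphs by He, Li and Wahlstr\"om~\cite{HLW}. Our vectors are propagated as in random linear network coding~\cite{Ho}. What we add is tolerance of unknown blocked vertices in the inner layers, together with the round structure. On the hardness side, glued selection trees appear in~\cite{Paths}, and table look-ups are used for kernel lower bounds in~\cite{Meta}.

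\section{Preliminaries}

We write $p=l_p$ and assume $p\ge1$ and $t\ge2$. The numbers $p$, $l_c$ and $W$ are constants. Constant factors, degrees of polynomial running times, and the powers of $\log t$ hidden by $\tilde O$ may depend on them. The constant in the term $O(\sqrt{l_p})$ is absolute. We put $k=t\cdot\max(l_c,p+1)$.

\paragraph{Representative Set.}
A subfamily $\widehat{\mathcal S}\subseteq\mathcal S$ is \emph{$q$-representative} if every set of at most $q$ elements that is disjoint from some member of $\mathcal S$ is disjoint from some member of $\widehat{\mathcal S}$.

\begin{lemma}[\cite{FLPS}]\label{lem-rep}
For constant $d$, a family of sets of size $d$ has a $q$-representative subfamily with at most $\binom{q+d}{d}$ members, and one can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem-basic}
In polynomial time we can compute subgraphs $G_0\subseteq G_1\subseteq G$ of sizes $O(t^{l_c})$ and $O(t^{\max(l_c,p+1)})$ with the following property. If $G$ has a solution, then $G_1$ has a solution with at most $t$ exchanges whose cycles all lie in $G_0$.
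\end{lemma}
\begin{proof}
Group the exchanges by kind (cycle or chain), length and weight. In each group, keep exchanges whose vertex sets form a $k$-representative subfamily. Let $G_0$ be the union of the kept cycles, and let $G_1$ be the union of all kept exchanges. A minimal solution has at most $t$ exchanges and hence at most $k$ vertices. So its exchanges can be replaced, one by one, with kept exchanges of the same group.
\end{proof}

\paragraph{Compression.}
A \emph{compression} to $f(t)$ bits is a randomized polynomial-time algorithm that maps an instance to an instance of some fixed language, of at most $f(t)$ bits, and preserves the answer with probability at least $2/3$. We use Drucker's theorem in the following form.

\begin{lemma}[\cite{Dru}; see {\cite[Theorem 1]{Dell}}]\label{lem-or}
Let $L$ be NP-complete, let $L'$ be any language, and let $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm maps any $T$ strings of length $s$ to a string of length at most $T^{1-\varepsilon}s^{O(1)}$. Suppose also that, with probability at least $2/3$, the output is in $L'$ if and only if some input string is in $L$. Then \collapse.
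\end{lemma}

\section{A Smaller Kernel}\label{sec-upper}

This section proves the following two results. Let
\[
\kappa=\frac{p+1}{2\ln2-p^{-1/2}}+6\sqrt p+l_c=\frac{l_p}{2\ln2}+O(\sqrt{l_p})+l_c .
\]

\begin{theorem}\label{thm-upper}
Fix $l_p\ge1$, $l_c$ and $W$. Given an instance of $W$-weighted KEP, a randomized polynomial-time algorithm computes a subgraph of $G$ with $\tilde O(t^{\kappa})$ arcs. If $G$ has a solution, then with probability at least $2/3$ so does the subgraph.
\end{theorem}

\begin{theorem}\label{thm-lossy}
Fix $l_p\ge1$, $l_c$, $W$ and $\varepsilon>0$. Given an instance of $W$-weighted KEP, a randomized polynomial-time algorithm computes a subgraph of $G$ with $\tilde O(t^2+t^{l_c})$ arcs. If $G$ has a solution, then with probability at least $2/3$ the subgraph has a packing of weight at least $(1-\varepsilon)t$.
\end{theorem}

We first replace $G$ by the graph $G_1$ of Lemma~\ref{lem-basic}, so that $|V|=t^{O(1)}$. Section~\ref{sec-mark} builds the new representative sets in a layered graph. Section~\ref{sec-prune} uses them to prune the compatibility graph. Section~\ref{sec-rounds} repeats the pruning in rounds.

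\subsection{Representative Sets for Linkages}\label{sec-mark}

A \emph{layered graph} $D$ has disjoint layers $V_0,\dots,V_\ell$, where $\ell$ is a constant. Every arc goes from some $V_r$ to $V_{r+1}$, and $A_r$ denotes the set of these arcs. A \emph{linkage} is a set of vertex-disjoint paths from $V_0$ to $V_\ell$. The vertex of a path $P$ in $V_s$ is denoted by $P_s$.

We are also given positive \emph{loads} $k_1,\dots,k_{\ell-1}$ and a \emph{tolerance} $m>0$. The loads, $1/m$ and $|V(D)|$ will always be at most $t^{O(1)}$. We define
\begin{equation}\label{eq-budget}
d_s=\lceil k_s/m\rceil
\qquad\text{and}\qquad
b_r=\min_{i\le r<j}\ |V_i|\,|V_j|\prod_{i<s<j}d_s .
\end{equation}

\begin{definition}[Scenario]
A \emph{scenario} $(F,\cP)$ consists of a vertex set $F$ and a linkage $\cP$ in $D-F$ such that $|(F\cup V(\cP))\cap V_s|\le k_s$ for all $0<s<\ell$. An arc $e$ is \emph{essential} for the scenario if $D-F-e$ has no linkage with $|\cP|$ paths.
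\end{definition}

The algorithm in the next lemma does not know the scenario.

\begin{lemma}\label{lem-mark}
Given $r$, a randomized polynomial-time algorithm marks at most $b_r$ arcs of $A_r$ so that, for every scenario, the expected number of unmarked essential arcs in $A_r$ is at most $\ell m$.
\end{lemma}
\begin{proof}
\textbf{The algorithm.}
Let $i$ and $j$ attain the minimum in~(\ref{eq-budget}). Put $U_i=\Q^{V_i}$, and let $\phi_v$ be the unit vector of $v\in V_i$. For $i<s\le r$ put $U_s=U_{s-1}\otimes\Q^{d_s}$, and for $v\in V_s$ put
\[
\psi_v=\sum_{(u,v)\in A_{s-1}}x_{uv}\,\phi_u\in U_{s-1},
\qquad
\phi_v=\psi_v\otimes g_v\in U_s .
\]
The scalars $x_{uv}$ and the $d_s$ coordinates of each $g_v$ are independent and uniform in $\{1,\dots,\Omega\}$, where $\Omega=\lceil2\ell|V(D)|^2/m\rceil$. In the same way, starting from $V_j$ and going against the arcs, define vectors $\phi'_v$ for $v\in V_{r+1}$.

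Give each arc $(u,v)\in A_r$ the vector $\phi_u\otimes\phi'_v$. These vectors lie in a space of dimension $b_r$. We mark a set of arcs whose vectors form a basis of their span.

\medskip\noindent\textbf{Cuts.}
Fix a scenario and consider only the layers $i,\dots,j$. Let $X=V(\cP)\cap V_i$ and $Y=V(\cP)\cap V_j$. A \emph{cut} is a set that consists of one element (a vertex or an arc) of each path of $\cP$ and meets all $X$--$Y$ paths in $D-F$.

If $e\in A_r$ is essential, then $D-F-e$ does not contain $|\cP|$ disjoint $X$--$Y$ paths, since these could be spliced into $\cP$. By Menger's theorem, $e$ belongs to a cut.

Given cuts $C$ and $C'$, take on each path the earlier of their two elements. The result is a cut. Indeed, suppose that an $X$--$Y$ path in $D-F$ avoids it. Let $z$ be its first element in $C\cup C'$, say in $C$ and on $P\in\cP$. Then the element of $C'$ on $P$ lies strictly before $z$. Following the path to $z$ and then following $P$ avoids $C'$, a contradiction. Symmetrically, the later elements form a cut.

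Take one cut for each essential arc of $A_r$ and sort these cuts by such pairwise replacements. We obtain cuts $C_1,C_2,\dots$ whose elements move weakly forward on every path, such that each essential arc of $A_r$ lies in some $C_\theta$.

Let $R_\theta$ be the set of vertices reachable from $X$ in $D-F-C_\theta$, and let $R_0=\emptyset$. A path from $X$ that avoids $F\cup C_\theta$ cannot meet any $P\in\cP$ after the element of $C_\theta$, because it could then follow $P$ to $Y$. This gives three facts for $\theta\ge1$.
\begin{itemize}
\item[(R1)] $R_{\theta-1}\subseteq R_\theta$. Also, $P_s\in R_\theta$ if and only if $P_s$ lies strictly before the element of $C_\theta$ on $P$.
\item[(R2)] If $v\notin F\cup V(\cP)$ has an in-neighbor in $R_\theta$, then $v\in R_\theta$.
\item[(R3)] If $P_s$ has an in-neighbor in $R_\theta$, then $P_{s-1}\in R_\theta$.
\end{itemize}

\noindent\textbf{Good paths.}
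For $\theta\ge1$ define subspaces $K_{s,\theta}\subseteq U_s$ by
\begin{align*}
K_{i,\theta}&=\spn\{\phi_z: z\in V_i\setminus R_\theta\},\\
K_{s,\theta}&=K_{s-1,\theta}\otimes\Q^{d_s}+\spn\{\phi_z:z\in V_s\setminus R_\theta\}\qquad(i<s\le r).
\end{align*}
Put $K_{s,0}=U_s$. By (R1), these spaces shrink as $\theta$ grows. Consider the condition
\begin{equation}\label{eq-good}
\phi_{P_s}\notin K_{s,\theta}+\spn\{\phi_{Q_s}:Q\in\cP,\ Q\neq P\}
\quad\text{whenever }P_s\in R_\theta .
\end{equation}
A path $P\in\cP$ is \emph{good at $s$} if it satisfies~(\ref{eq-good}) in all layers $i,\dots,s$. Every path is good at $i$. We claim that, except with probability $2|\cP|/\Omega$, at most $m$ paths are good at $s-1$ but not at $s$. We call such paths \emph{lost}.

Fix all random choices made before layer $s$. Let $\cP_\theta$ consist of the paths that are good at $s-1$ and have $P_{s-1}\in R_\theta\setminus R_{\theta-1}$. By (R1), every lost path belongs to some $\cP_\theta$.

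By (R3), the vectors $\psi_{P_s}$ with $P\in\cP_\theta$ lie in $K_{s-1,\theta-1}$. If we set $x_{uv}=1$ on the arcs of $\cP$ in $A_{s-1}$ and $x_{uv}=0$ on the other arcs of $A_{s-1}$, then they are linearly independent modulo $K_{s-1,\theta}$, by~(\ref{eq-good}). By the Schwartz--Zippel lemma, the same holds for the random values and all $\theta$, except with probability $|\cP|/\Omega$.

Let $Z=(F\cup V(\cP))\cap V_s$, and write
\[
\widehat K_\theta=K_{s-1,\theta}\otimes\Q^{d_s},\qquad
E=\spn\{\phi_z:z\in Z\},\qquad
E_P=\spn\{\phi_z:z\in Z\setminus\{P_s\}\}.
\]
Then $\dim E\le k_s$. By (R2), every $z\in V_s\setminus(R_\theta\cup Z)$ has $\phi_z\in\widehat K_\theta$. Hence $K_{s,\theta}\subseteq\widehat K_\theta+E_P$ whenever $P_s\in R_\theta$.

Suppose that $P\in\cP_\theta$ is lost. Then~(\ref{eq-good}) fails for some $\theta'$, and $\theta'\ge\theta$ by (R1). Therefore
\[
\psi_{P_s}\otimes g_{P_s}\in\widehat K_{\theta'}+E_P\subseteq\widehat K_\theta+E_P .
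\]
The vectors $g$ with $\psi_{P_s}\otimes g\in\widehat K_\theta+E_P$ form a subspace of $\Q^{d_s}$ that does not depend on $g_{P_s}$. A proper subspace contains $g_{P_s}$ with probability at most $1/\Omega$. So, except with probability $|\cP|/\Omega$, we have for all $\theta$ and all lost $P\in\cP_\theta$ that
\[
\psi_{P_s}\otimes\Q^{d_s}\ \subseteq\ \widehat K_{\theta-1}\cap(\widehat K_\theta+E)\ =\ \widehat K_\theta+(\widehat K_{\theta-1}\cap E).
\]
Let $n_\theta$ be the number of lost paths in $\cP_\theta$. Together, their spaces $\psi_{P_s}\otimes\Q^{d_s}$ have dimension $n_\theta d_s$ modulo $\widehat K_\theta$. Thus
\[
n_\theta d_s\le\dim(\widehat K_{\theta-1}\cap E)-\dim(\widehat K_\theta\cap E).
\]
Summing over $\theta$ gives $\sum_\theta n_\theta\le k_s/d_s\le m$. This proves the claim.

\medskip\noindent\textbf{Marked arcs.}
The same argument applies to the vectors $\phi'$. There we use the cuts in reverse order, and the sets $R'_\theta$ of vertices that reach $Y$ in $D-F-C_\theta$. Hence, except with probability $m/|V(D)|$, all but $(\ell-1)m$ paths are good both forward at $r$ and backward at $r+1$.

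Let $P$ be such a path, and suppose that $e=(P_r,P_{r+1})$ is essential. Choose $\theta$ with $e\in C_\theta$. Then $P_r\in R_\theta$. By~(\ref{eq-good}), some linear functional $\alpha$ is nonzero on $\phi_{P_r}$ but vanishes on $K_{r,\theta}$ and on all $\phi_{Q_r}$ with $Q\neq P$. Let $\beta$ be the corresponding functional for $\phi'_{P_{r+1}}$.

Suppose that an arc $(u,v)\in A_r$ has $\alpha(\phi_u)\beta(\phi'_v)\ne0$. Then $u\in R_\theta$ and $v\in R'_\theta$, so $(u,v)\in C_\theta$. The arc therefore lies on a path of $\cP$, and by the choice of $\alpha$ it is $e$. Thus the vector of $e$ is not in the span of the other vectors, and $e$ is marked.

There are at most $|V(D)|$ essential arcs in $A_r$. So the expected number of unmarked ones is at most $(\ell-1)m+m$.
\end{proof}

\subsection{A Pruning Algorithm}\label{sec-prune}

A few essential arcs may be unmarked, and we do not know which ones. We therefore choose the arc to delete at random.

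\begin{lemma}\label{lem-prune}
A randomized polynomial-time algorithm computes a subgraph $D'$ of $D$ with at most $2b_r$ arcs of each $A_r$ and with the following property. For every scenario $(F,\cP)$, the graph $D-F$ has a linkage with $|\cP|$ paths, depending on $D'$, in which the expected number of paths not contained in $D'$ is $O(m\log t)$.
\end{lemma}
\begin{proof}
While some $A_r$ has more than $2b_r$ arcs, apply Lemma~\ref{lem-mark} to the current graph with fresh randomness, and delete a uniformly random unmarked arc of $A_r$.

For the analysis we maintain a scenario in the current graph. If the deleted arc is not essential, replace $\cP$ by a linkage of the same size that avoids both the arc and $F$. If it is essential, it lies on a path of $\cP$. We \emph{retire} this path, that is, we remove it from $\cP$ and add its vertices to $F$. Neither operation changes $|(F\cup V(\cP))\cap V_s|$. At the end, $\cP$ and the retired paths form the required linkage.

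In a step where $A_r$ has $a$ arcs, more than $a/2$ of them are unmarked. So a path is retired with probability at most $2\ell m/a$. Each pair $(r,a)$ occurs at most once, and $a\le t^{O(1)}$. The expected number of retired paths is therefore $O(m\log t)$.
\end{proof}

We now return to $G$. Suppose that $V$ is partitioned into a constant number of \emph{levels}, each with a load. Compute a family of $O(\log t)$ colorings $V\to\{1,\dots,p+1\}$ such that every set of at most $p+1$ vertices gets distinct colors under one of them~\cite{NSS}.

A \emph{type} specifies one of these colorings and a chain length. It also specifies a level and a color for each vertex of the chain, with all colors distinct, and a weight for each arc. There are $O(\log t)$ types, and every chain has at least one.

Each type defines a layered graph with $\ell\le p+2$. Its inner layers consist of the vertices with the prescribed level and color, and the first of them is restricted to $B$. Consecutive inner layers are joined by the arcs of $G$ with the prescribed weight. Each inner layer has the load of its level. The layers $V_0$ and $V_\ell$ consist of $t$ dummy vertices each, and they are completely joined to their neighboring layers.

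The procedure \textsc{Prune}$(m)$ applies Lemma~\ref{lem-prune} with tolerance $m$ to the layered graph of every type. It returns the subgraph $G'$ formed by the arcs of $G$ that survive for at least one type.

\begin{lemma}\label{lem-round}
Consider a packing with at most $t$ exchanges in which the number of vertices in each level is at most its load. Then $G$ has a packing, depending on $G'$, with the same cycles, the same number of chains, the same weight and the same number of vertices in each level, in which the expected number of chains not contained in $G'$ is $O(m\log^2t)$.
\end{lemma}
\begin{proof}
Assign each chain to one of its types, and treat the types in turn. For the current type, let $\cP$ consist of its chains, extended by distinct dummy vertices. Let $F$ consist of the vertices of its layered graph that lie on the other exchanges. This is a scenario. Replace $\cP$ by the linkage of Lemma~\ref{lem-prune}.

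The inner layers are disjoint subsets of $V$. So the new paths give disjoint chains of the same type that avoid all other exchanges. The type determines the weight and the levels of a chain. Summing over the $O(\log t)$ types proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lossy}]
Use a single level with load $k$. Run \textsc{Prune}$(m)$ with $m=\varepsilon t/(c\log^2t)$, where $c$ is a large constant, and output $G_0\cup G'$. All $d_s$ are $O(\log^2t)$. Taking $i=0$ and $j=\ell$ in~(\ref{eq-budget}) gives $b_r=\tilde O(t^2)$.

Apply Lemma~\ref{lem-round} to the solution of Lemma~\ref{lem-basic}. By Markov's inequality, with probability at least $2/3$, at most $\varepsilon t/(pW)$ chains are not contained in $G'$. Dropping them loses weight at most $\varepsilon t$.
\end{proof}

\subsection{Pruning in Rounds}\label{sec-rounds}

The algorithm \textsc{Kernel} has $H=p+1$ rounds and builds disjoint vertex sets $M_0,\dots,M_H$. It starts with $M_0=V(G_0)$. Round $h=1,\dots,H$ works on the whole graph $G$ as follows.
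\begin{enumerate}
\item For $g<h$, let level $g$ be $M_g$. Let level $h$ consist of all other vertices. For $0\le g\le h$, give level $g$ the load $k\,t^{-(g-1)/H}$.
\item Compute $G'_h=\textsc{Prune}\bigl(t^{1-h/H}/(c\log^2t)\bigr)$, where $c$ is a large constant.
\item Let $M_h$ be the set of vertices of level $h$ that are incident with an arc of $G'_h$.
\end{enumerate}
The output is $G_0\cup G'_H$.

\begin{lemma}\label{lem-correct}
If $G$ has a solution, then with probability at least $2/3$ so does the output of \textsc{Kernel}.
\end{lemma}
\begin{proof}
After round $h$ we maintain a solution with at most $t$ exchanges whose cycles lie in $G_0$, such that
\begin{equation}\label{eq-inv}
\text{fewer than } t^{1-g/H}\text{ of its vertices lie outside }M_0\cup\dots\cup M_g\quad(1\le g\le h).
\end{equation}
For $h=0$, Lemma~\ref{lem-basic} provides it.

The solution after round $h-1$ respects the loads of round $h$. For levels $0$ and $1$ this holds because it has at most $k$ vertices, and for the other levels it follows from~(\ref{eq-inv}). Replace it by the solution of Lemma~\ref{lem-round}. This preserves~(\ref{eq-inv}) for $g<h$.

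For large $c$, Markov's inequality shows that, except with probability $1/(3H)$, the chains not contained in $G'_h$ have fewer than $t^{1-h/H}$ vertices in total. This gives~(\ref{eq-inv}) for $g=h$. For $h=H$, it means that every chain lies in $G'_H$.
\end{proof}

\begin{lemma}\label{lem-size}
The output of \textsc{Kernel} always has $\tilde O(t^\kappa)$ arcs.
\end{lemma}
\begin{proof}
Put
\[
\delta=\frac1{2\sqrt p},\qquad
\rho=\Bigl(\frac{1+\delta}2\Bigr)^{2/H},\qquad
\gamma=\frac{\rho}{1-\rho},\qquad
\kappa_g=6\sqrt p+l_c+\frac{\gamma g}{H}.
\]
We have $|M_0|=O(t^{\kappa_0})$. We prove by induction on $h\ge1$ that $G'_h$ has $\tilde O(t^{\kappa_h})$ arcs, which also bounds $|M_h|$.

Fix a type in round $h$. The number $b_r$ is the product of a left factor
\[
\Lambda_r=\min_{i\le r}|V_i|\prod_{i<s\le r}d_s
\]
and a symmetric right factor. Here $\Lambda_0=t$ and $\Lambda_s=\min(|V_s|,\Lambda_{s-1}d_s)$. We claim that, for $0\le s<\ell$,
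\begin{equation}\label{eq-left}
\Lambda_s=\tilde O\bigl(t^{(1-\rho^s)\kappa_h+1+s/H}\bigr).
\end{equation}
This is true for $s=0$. Let $s\ge1$ and let $V_s$ have level $g$, so that $d_s=\tilde O(t^{(h-g+1)/H})$. If $g=h$, then $\Lambda_s=\tilde O(\Lambda_{s-1}t^{1/H})$, and~(\ref{eq-left}) follows from the bound for $s-1$.

If $g<h$, then $|V_s|=\tilde O(t^{\kappa_g})$. We bound the minimum by a weighted geometric mean. Since $(1-\rho)\kappa_g+\rho(h-g)/H=(1-\rho)\kappa_h$, we get
\[
\Lambda_s\le|V_s|^{1-\rho}(\Lambda_{s-1}d_s)^{\rho}
=\tilde O\bigl(t^{(1-\rho)\kappa_h+1/H}\Lambda_{s-1}^{\rho}\bigr).
\]
Again~(\ref{eq-left}) follows from the bound for $s-1$.

The right factor satisfies~(\ref{eq-left}) with $s=\ell-1-r$. As $\ell-1\le H$, we have $\rho^r+\rho^{\ell-1-r}\ge2\rho^{H/2}=1+\delta$. As $\delta\kappa_h\ge3$, we conclude that
\[
b_r=\tilde O\bigl(t^{(1-\delta)\kappa_h+3}\bigr)=\tilde O(t^{\kappa_h}).
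\]
There are $O(\log t)$ types, so the induction is complete. Finally,
\[
\gamma\le\frac1{\ln(1/\rho)}\le\frac{p+1}{2\ln2-2\delta},
\]
which gives $\kappa_H\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Apply Lemma~\ref{lem-basic} and then run \textsc{Kernel}. It makes $O(\log t)$ calls to the algorithm of Lemma~\ref{lem-prune}, so it runs in polynomial time. Lemmas~\ref{lem-correct} and~\ref{lem-size} give the two guarantees.
\end{proof}

\section{Lower Bounds via Selectors}\label{sec-lower}

We now show that Theorem~\ref{thm-upper} is close to the best possible.

\begin{theorem}\label{thm-lower}
Fix $l_p\ge6$, $l_c\ge0$ and $\varepsilon>0$. Unless \collapse, the following hold even on acyclic graphs.
\begin{itemize}
\item[(a)] $2$-weighted KEP has no compression to $O(t^{(l_p-4)/(2\ln2)-\varepsilon})$ bits.
\item[(b)] KEP has no compression to $O(t^{(l_p-5)/\sqrt2-\varepsilon})$ bits.
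\end{itemize}
\end{theorem}

In our graphs every vertex has an integer \emph{time}, and every arc increases the time by one. Each graph is a union of \emph{tracks}. A track has its own source, of in-degree zero, and its own sink, of out-degree zero. The time of the source is the \emph{offset} of the track. The \emph{position} of a vertex on a track is its time minus the offset.

The sink has position $p$. Each track has exactly one vertex at each of the positions $0$, $p-1$ and $p$, and it shares these with no other track. A \emph{routing} is a set of disjoint paths of length exactly $p$ that join all sources to all sinks, in any pairing.

\subsection{Selectors}

A \emph{shape} consists of a \emph{middle} position $\mu\in\{1,\dots,p-2\}$ and a number $c_y\in[0,1]$ for every other position $y\in\{1,\dots,p-2\}$. Its \emph{capacity} $\Gamma=\sum_yc_y$ must be positive. We put $\lambda_y=\sum_{s<y}c_s$ if $y<\mu$, and $\lambda_y=\sum_{s>y}c_s$ if $y>\mu$.

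\begin{definition}[Scheme]
A \emph{scheme} is a finite set of shapes. For each shape and each position $y$ with $c_y>0$, it designates a \emph{child shape} in the set, whose middle $\mu'$ and capacity $\Gamma'$ satisfy
\begin{equation}\label{eq-scheme}
\mu'\ne y\qquad\text{and}\qquad\lambda_y\le(1-c_y)\Gamma'.
\end{equation}
\end{definition}

Fix a scheme and a large constant $N_0$. Given a shape and a nonempty set $Z$ of vertices of equal time, we build a \emph{selector} for $Z$ as follows. Let $N=|Z|^{1/\Gamma}$.

\paragraph{Case (i):} $N\le N_0$.
For every $z\in Z$, create a track that is a path with $z$ at position $\mu$ and new vertices elsewhere. Let $\act(z)$ consist of this track.

\paragraph{Case (ii):} $N>N_0$.
Create one track, and let $\Delta_y=\lceil N^{c_y}\rceil$. The track has an out-tree rooted at its source, with leaves at position $\mu-1$. It also has an in-tree rooted at position $p-1$, with leaves at position $\mu+1$, and an arc from the root of the in-tree to the sink. In both trees, the vertices at position $y$ come in groups of $\Delta_y$ siblings.

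There are $\prod_y\Delta_y\ge|Z|$ pairs $(u,v)$ of an out-tree leaf and an in-tree leaf. Assign the $j$th pair in lexicographic order to the $j$th vertex $z$ of $Z$, and add the arcs $(u,z)$ and $(z,v)$. The \emph{route of $z$} is the resulting source-to-sink path through $z$.

For each $y$ with $c_y>0$ and each $a\in\{1,\dots,\Delta_y\}$, let $Z_{y,a}$ consist of the $a$th member of every sibling group at position $y$. Recursively build a selector for $Z_{y,a}$ with the child shape. Let $\act(z)$ consist of the new track and of the tracks in $\act(w)$ for every sibling $w$ of a tree vertex on the route of $z$.

\medskip
In both cases, every track also gets an \emph{idle route}. It runs from the source through new vertices to position $p-1$, and then to the sink.

The tracks form a forest: the \emph{children} of a track are the top-level tracks of the selectors for its sets $Z_{y,a}$. By~(\ref{eq-scheme}), a child and its parent have different offsets.

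\begin{lemma}\label{lem-count}
For every $\eta>0$, the constant $N_0$ can be chosen so that a selector has $O(N^{1+\eta})$ tracks, whose offsets differ by $O(1+\log N)$. A circuit of size $O(N^{1+2\eta})$ computes the characteristic vector of $\act(z)$ from the index of $z$. The selector and the circuit can be built in time polynomial in $|Z|$.
\end{lemma}
\begin{proof}
We have $|Z_{y,a}|\le2^pN^{\lambda_y}$. By~(\ref{eq-scheme}), the recursive call has parameter $N'\le cN^{1-c_y}$ for a constant $c$ that depends only on the scheme. For large $N_0$ this is at most $N/2$. So the depth is $O(1+\log N)$, which bounds the offsets.

We prove by induction that there are at most $c'N^{1+\eta}$ tracks, where $c'=N_0^{\,p}$. This is clear in Case (i). In Case (ii) the number of tracks is at most
\[
1+\sum_{y:\,c_y>0}2N^{c_y}c'(cN^{1-c_y})^{1+\eta}
=1+c'N^{1+\eta}\sum_{y:\,c_y>0}2c^{1+\eta}N^{-\eta c_y}.
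\]
For large $N_0$ the last sum is at most $1/2$, and the bound follows. Every track has polynomial size.

The route of $z$ is given by the digits of its index in the mixed radix $(\Delta_y)$. A vertex of $Z_{y,a}$ is a sibling of a vertex on this route for some group exactly when digit $y$ does not select the $a$th child. Its index in $Z_{y,a}$ is then formed by the digits nearer to the root. So a polylogarithmic number of gates per recursive call suffices.
\end{proof}

\begin{lemma}\label{lem-stay}
In every routing of a selector, each path stays on the track of its source.
\end{lemma}
\begin{proof}
Let $\beta$ be a child of $\tau$. The union of $\beta$ and its descendants meets the other tracks only in the middle vertices of $\beta$. These all have the same time and lie on $\tau$. A path \emph{enters} $\beta$ if it switches there from an arc of $\tau$ to an arc of $\beta$. It \emph{leaves} $\beta$ if it does the reverse.

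The union has equally many sources and sinks, and all of them are used. Hence some path enters $\beta$ if and only if some path leaves it. In that case we call $\beta$ \emph{crossed}.

Suppose that some track has a crossed child, and let $\tau$ be a deepest such track. No grandchild of $\tau$ is crossed. So a path that enters a child of $\tau$ ends at the sink of that child, and a path that leaves a child starts at its source.

Suppose first that some crossed child has its middle in the in-tree of $\tau$. Take such a child $\beta$ with the latest middle. A path leaving $\beta$ cannot enter another child, and it is already past the middle of $\tau$. It therefore runs from the source of $\beta$ to the sink of $\tau$.

Otherwise, take the crossed child $\beta$ with the earliest middle. Symmetrically, a path entering $\beta$ runs from the source of $\tau$ to the sink of $\beta$. In both cases the length of the path is not $p$, because $\beta$ and $\tau$ have different offsets. This is a contradiction.
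\end{proof}

\begin{lemma}\label{lem-select}
Let $z\in Z$. Every routing of the selector in which no track of $\act(z)$ uses its idle route contains $z$. Conversely, there is a routing in which exactly the tracks outside $\act(z)$ use their idle routes and $z$ is the only vertex of $Z$ that is used.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem-stay} and induction on the construction. Case (i) is immediate. In Case (ii), all siblings of tree vertices on the route of $z$ are occupied by paths of other tracks. So the path of the top track follows this route in both trees. Only $z$ joins the two leaves that it reaches.

For the converse, use the route of $z$. Each set $Z_{y,a}$ contains at most one sibling $w$ of a vertex on this route. If it contains one, use the routing for $w$ in its selector. Otherwise let all tracks of that selector be idle. These paths are disjoint.
\end{proof}

\subsection{The Composition}

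\begin{lemma}\label{lem-compose}
Let $L\in\mathrm{NP}$, let $\eta>0$, and fix a shape of capacity $\Gamma$ in a scheme. Given strings $x_1,\dots,x_T\in\{0,1\}^s$, we can build in polynomial time a graph with at most $O(T^{(1+\eta)/\Gamma})\,s^{O(1)}$ tracks that has a routing if and only if some $x_i$ is in $L$. The top-level tracks of its selectors have offset $0$. If all selector tracks have offset $0$ or $1$, then so do all other tracks.
\end{lemma}
\begin{proof}
\textbf{Tables.}
For each $j\in\{1,\dots,s\}$ and $b\in\{0,1\}$, build a selector $S_{j,b}$ of the given shape, with top-level offset $0$, for a new set $\{z_1,\dots,z_T\}$. Then delete $z_i$ from $S_{j,b}$ whenever the $j$th bit of $x_i$ is not $b$.

\medskip\noindent\textbf{A formula.}
Consider a circuit whose inputs are an index $i$, a string $x\in\{0,1\}^s$ and a witness. It accepts if $1\le i\le T$ and the witness proves $x\in L$. For every selector track $\tau$ it also computes a bit $a_\tau$. For $\tau$ in $S_{j,b}$, this bit is $1$ exactly when the $j$th bit of $x$ is $b$ and $\tau\in\act(z_i)$.

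Express acceptance by a CNF formula with one variable for each input and gate. Give its variables offset $0$ and its clauses offset $1$.

For every $\tau$, add a sequence of implications $a_\tau\Rightarrow v_0\Rightarrow\dots\Rightarrow v_q$ on new variables, and write $v_\tau=v_q$. The offsets of $v_0,\dots,v_q$ go in steps of $2$ from $0$ to $2\lfloor o/2\rfloor$, where $o$ is the offset of $\tau$. The first implication has offset $1$. Each further implication has the odd offset between those of its two variables.

Finally, replace each circuit variable by one copy per occurrence, and tie the copies together by a cycle of implications of offset $1$. Now each literal occurs at most twice, and $\neg v_\tau$ does not occur. Variables have even offsets, and the offset of a clause differs by one from that of each of its variables.

\medskip\noindent\textbf{Control tracks.}
A variable $v$ gets a track with its offset and with two routes $Q_v$ and $Q_{\neg v}$, which are disjoint at positions $1,\dots,p-2$. Using $Q_\xi$ means that the literal $\xi$ is false. The occurrences of $\xi$ are represented by the vertices of $Q_\xi$ at positions $2$ and $3$.

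A clause gets a track with its offset and with one route through each of its occurrence vertices. These routes are disjoint at positions $1,\dots,p-2$, and their other vertices are new. This is possible because $p\ge6$.

The vertex $u_\tau$ at position $2$ of $Q_{\neg v_\tau}$ is identified with the vertex of the same time on the idle route of $\tau$. Lemma~\ref{lem-count}, applied with $\eta/2$, bounds the total number of tracks. The statement on offsets is clear from the construction.

\medskip\noindent\textbf{Correctness.}
Suppose that $x_i\in L$. Satisfy the formula using $i$, $x=x_i$ and a witness, and give each new variable the value of its $a_\tau$. Route each variable along its false literal, and each clause through a true literal. In the selectors that agree with $x_i$, use the routing for $z_i$ from Lemma~\ref{lem-select}. Let all other selectors be idle. An idle track has $v_\tau$ false, so $u_\tau$ is free. We obtain a routing.

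Conversely, take a routing. No path joins a variable track to a clause track, because their offsets have different parities. So the sink of a variable $v$ is reached either from the source of $v$ or, if $v=v_\tau$, from the source of $\tau$ through $u_\tau$. In the second case, the path from the source of $v$ would have no sink left. Hence every variable uses one of its own two routes. This defines an assignment.

The path from the source of a clause passes through one of its occurrence vertices, and that literal must be true. So the formula is satisfied, and we obtain $i$ and $x\in L$.

No clause path can reach a vertex $u_\tau$, and a selector path through $u_\tau$ must stay on the idle route. The paths from the selector sources therefore form routings of the selectors. If $a_\tau=1$, then $u_\tau$ is occupied by the path of $v_\tau$, so $\tau$ is not idle. By Lemma~\ref{lem-select}, $z_i$ is used in every selector that agrees with $x$. None of these copies of $z_i$ was deleted, and hence $x_i=x\in L$.
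\end{proof}

\subsection{Two Schemes}

\begin{lemma}\label{lem-scheme1}
There is a scheme with a shape of capacity at least $(p-4)/(2\ln2)$.
\end{lemma}
\begin{proof}
Let $r=\lfloor(p-3)/2\rfloor$. We use a single shape, which is its own child shape. It has $\mu=r+1$ and
\[
c_y=c_{2r+2-y}=2^{-(y-1)/r}\qquad(1\le y\le r),
\]
and $c_y=0$ for $y>2r+1$. Summing geometric series gives $\Gamma=1/(1-2^{-1/r})$, and $\lambda_y=(1-c_y)\Gamma$ whenever $c_y>0$. Thus~(\ref{eq-scheme}) holds, and $\Gamma\ge r/\ln2\ge(p-4)/(2\ln2)$.
\end{proof}

Without weights, a chain has no reason to end at a sink. We will force it to do so by keeping all tracks almost synchronous.

\begin{lemma}\label{lem-scheme2}
There is a scheme with a shape of capacity at least $(p-5)/\sqrt2$ such that, in a selector of this shape with top-level offset $0$, all tracks have offset $0$ or $1$.
\end{lemma}
\begin{proof}
Let $n=p-3$. Put $f_y=\sqrt{(n/2-1)^2+y(n-y)}$ for $0\le y\le n$. For $1\le y\le n$, put
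\[
e_y=f_y-f_{y-1},\qquad\alpha_y=\frac{1+e_y}2,\qquad\beta_y=\frac{1-e_y}2 .
\]
The sequence $f$ is concave, with $f_0=f_n=n/2-1$ and $f_1=f_{n-1}=n/2$. So $|e_y|\le1$, and $\alpha_y,\beta_y\in[0,1]$. Telescoping gives
\[
L_y:=\sum_{s<y}\alpha_s=\frac{y-n/2+f_{y-1}}2,\qquad
R_y:=\sum_{s>y}\beta_s=\frac{n/2+1-y+f_y}2 .
\]
Let $\Gamma_y=L_y+R_y=(1+f_{y-1}+f_y)/2$. Since $e_y(f_y+f_{y-1})=n+1-2y$, we have $R_y-L_y=e_y\Gamma_y$. Therefore
\begin{equation}\label{eq-circle}
L_y=(1-\alpha_y)\Gamma_y\qquad\text{and}\qquad R_y=(1-\beta_y)\Gamma_y .
\end{equation}

For $x\in\{1,\dots,n\}$ and $o\in\{0,1\}$ we define a shape $(x,o)$. Its middle is at position $x+1-o$. For $y\in\{1,\dots,n\}$, its number at position $y+1-o$ is $\alpha_y$ if $y<x$ and $\beta_y$ if $y>x$. The one remaining position gets $0$. The capacity is $\Gamma_x$.

The child shape at position $y+1-o$ is $(y,1-o)$. Its middle is at position $y+o\ne y+1-o$, so~(\ref{eq-circle}) gives~(\ref{eq-scheme}). If a track of shape $(x,o)$ has offset $o$, then its children have offset $1-o$.

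We start with the shape $(x,0)$ for $x=\lceil n/2\rceil$. For $y\in\{x-1,x\}$ we have $y(n-y)\ge n^2/4-1\ge(n/2-1)^2$. Hence $\Gamma_x\ge\sqrt2\,(n/2-1)=(p-5)/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Apply Lemma~\ref{lem-compose} to an NP-complete language, and let $B$ be the set of sources. The graph is acyclic, so $l_c$ plays no role.

For (a), use Lemma~\ref{lem-scheme1}. Give weight $2$ to the arcs that enter sinks and weight $1$ to all other arcs. Set $t=(p+1)|B|$. A chain has weight at most $p+1$, with equality exactly when it has length $p$ and ends at a sink. So the solutions are the routings.

For (b), use Lemma~\ref{lem-scheme2} and set $t=p|B|$. Every routing is a solution. In a solution, every source starts a chain of length $p$. The chains that start at time $1$ end at time $p+1$. They thus occupy the last two vertices of all tracks of offset $1$. The only remaining vertices of time $p$ are the sinks of the tracks of offset $0$, and the other chains end there. So every solution is a routing.

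In both cases $t=O(T^{(1+\eta)/\Gamma})\,s^{O(1)}$, where $\Gamma$ is the capacity. We may assume $\varepsilon<\Gamma$. Choose $\eta$ with $(1+\eta)(\Gamma-\varepsilon)<\Gamma$. A compression to $O(t^{\Gamma-\varepsilon})$ bits then gives the algorithm of Lemma~\ref{lem-or}.
\end{proof}

The two proofs also settle the $X$--$Y$ case raised by Dell and Marx.

\begin{corollary}\label{cor-xy}
Fix $p\ge6$. Given a graph and vertex sets $X$ and $Y$, consider the problem of deciding whether there are $t$ disjoint paths of length $p$ from $X$ to $Y$. On directed graphs and on undirected graphs, it has a randomized kernel with exponent $p/(2\ln2)+O(\sqrt p)$. Unless \collapse, it has no compression to $O(t^{(p-4)/(2\ln2)-\varepsilon})$ bits for any $\varepsilon>0$.
\end{corollary}
\begin{proof}
For the kernel, treat an undirected edge as two opposite arcs. Repeat the proofs of Lemma~\ref{lem-basic} and Theorem~\ref{thm-upper} with the paths of length $p$ from $X$ to $Y$ as the only exchanges, each of value one. Then $G_0$ is empty. In each type, the first inner layer is restricted to $X$ and the last one to $Y$. Nothing else changes.

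For the lower bound, take the graph of part (a). Let $X$ and $Y$ be its sources and sinks, and let $t=|X|$. In the directed graph, the solutions are the routings.

Now ignore the directions. Any $t$ disjoint paths from $X$ to $Y$ use all sources and all sinks, so together they advance the time by $pt$. If each has length $p$, then every edge is traversed forward. The paths again form a routing.
\end{proof}

\section{Conclusion and Discussion}

We have studied how far kidney exchange with constant caps can be compressed in polynomial time. Unless \collapse, the exponent must grow linearly with the chain cap. For fixed $l_c$, the best rate for randomized kernels is $1/(2\ln2)$ when weights $1$ and $2$ are allowed, rather than the rate $1$ given by ordinary representative sets. The dependence on $l_p$ disappears from the exponent once a small fraction of the target may be lost.

For unweighted KEP we have only located the rate between $1/\sqrt2$ and $1/(2\ln2)$. Our kernel does not use the fact that a chain may stop anywhere, whereas this fact is what restricts the construction in Lemma~\ref{lem-scheme2}. We conjecture that $1/\sqrt2$ is the true value.

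Three further questions remain. Can Lemma~\ref{lem-mark} be derandomized? What are the exact exponents for the small chain caps used in practice? Does the other problem of Dell and Marx, on undirected paths with only their start prescribed, have a kernel whose exponent is independent of the length?

\end{document}
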